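# Sharp Measurement and Bit-Depth Bounds for Quantized Phase Embeddings

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine, up to absolute constants, how many $B$-bit phase measurements are needed for the average phase difference to preserve all angles in a set of unit vectors of Gaussian width $w$, in the worst case over such sets. For small additive error $\epsilon$ and $w^2\ge C\log(1/\epsilon)$, the answer is $w^2(\epsilon^{-2}\log(1/\epsilon)+2^{-B}\epsilon^{-3})$. The lower bound holds for every measurement matrix. The upper bound is attained by Gaussian matrices and, in near-linear time, by a zero-padded and randomly preconditioned subsampled Fourier transform. For finite sets we remove the quantization error floor from Boufounos's embedding theorem and obtain an error that decreases with the angle. These results determine the best division of a bit budget between measurements and bits per measurement, up to constant factors in the rate.

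**Keywords:** Quantized angle embeddings, phase measurements, Gaussian width, subsampled Fourier transforms

## 1. INTRODUCTION

A quantized embedding replaces each signal by a short code from which the geometry of a signal set can be estimated. Its cost is the number of measurements $M$ times the number of bits per measurement $B$. A guarantee should therefore describe the effect of both parameters.

Boufounos [1] proposed encoding a real signal by the quantized phases of complex Gaussian projections. He proved that, for $L$ signals and $M=O(\epsilon^{-2}\log L)$, the average phase difference estimates every normalized angle within $\epsilon+2^{-B+1}\pi$. He observed that this bound is too loose to guide the choice of $B$, and studied that choice experimentally. He also conjectured that other matrices, including subsampled Fourier transforms, could be used.

This paper gives a sharp form of that theorem. The governing function is

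$$\Phi_B(\epsilon)=\frac{\log(1/\epsilon)}{\epsilon^2}+\frac{2^{-B}}{\epsilon^3}. \tag{1}$$

If a set of unit vectors is a union of $L$ sets of Gaussian width at most $w$, then

$$M=O\big(\epsilon^{-2}\log(L/\epsilon)+w^2\Phi_B(\epsilon)\big)$$

measurements give error $\epsilon$ with any fixed success probability, for every $B$. Conversely, for small $\epsilon$ and $w^2\ge C\log(1/\epsilon)$, there is a set of width at most $w$ on which every matrix needs order $w^2\Phi_B(\epsilon)$ rows. Thus both terms of (1) are necessary, including the logarithm. In this regime a suitable multi-bit quantizer reduces the worst-case rate from order $w^2\epsilon^{-3}$ to order $w^2\epsilon^{-2}\log^2(1/\epsilon)$.

For finite sets we also prove an angle-dependent bound whose leading term has the order of the true standard deviation. Both upper bounds hold for a subsampled Fourier transform with zero padding and random preconditioning, at the cost of a small additional failure probability.

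Section 2 reviews earlier work and the tools we use. Section 3 proves the embedding theorems. Section 4 proves the lower bound and derives the bit allocation. Section 5 discusses the scope of the results.

## 2. BACKGROUND

### 2.1 Binary and Phase Embeddings

Phases are invariant under positive scaling, so we take signal sets $\mathcal S\subset\mathbb R^N$ to consist of unit vectors. The normalized angle and the Gaussian width are

$$d_\angle(x,x')=\tfrac1\pi\arccos\langle x,x'\rangle,\qquad w(\mathcal S)=E\sup_{x\in\mathcal S}\langle\gamma,x\rangle,\quad\gamma\sim\mathcal N(0,I).$$

Let $Q$ be the uniform quantizer with $2^B$ cells on $[-\pi,\pi)$, where $B=\infty$ means no quantization. With $\angle0=0$, put

$$\rho_B(z,z')=\tfrac1\pi\big|\angle e^{i(Q(\angle z)-Q(\angle z'))}\big|,\qquad z,z'\in\mathbb C .$$

This is a pseudometric bounded by 1. For $A\in\mathbb C^{M\times N}$, the embedding of [1] is $q=Q(\angle(Ax))$, with distance

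$$d_E(q,q')=\frac1M\sum_m\rho_B\big((Ax)_m,(Ax')_m\big).$$

We call it an *$\epsilon$-embedding* of $\mathcal S$ if $|d_E(q,q')-d_\angle(x,x')|\le\epsilon$ for all $x,x'\in\mathcal S$.

The case $B=1$ is the binary stable embedding [2]. Plan and Vershynin [3] showed that $O(\epsilon^{-6}w^2)$ Gaussian measurements suffice for arbitrary sets. Oymak and Recht [4] improved this using covering numbers and local widths. Dirksen, Mendelson and Stollenwerk [5] proved sharp bounds of that form for randomly shifted hyperplanes. Dirksen and Strachan [6] constructed a spherical set requiring order $\epsilon^{-3}w^2$ Gaussian hyperplanes. These are the closest results to ours. They concern one bit per measurement, whereas our subject is the dependence on $B$.

Among structured matrices, the double circulant matrix of [7] matches [5] on arbitrary sets up to logarithmic factors in $M$. Fast one-bit estimators for finite sets are studied in [8–10]. Work on phase-only compressive sensing, such as [11, 12], addresses signal recovery.

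### 2.2 Probabilistic Tools

Throughout, $c,C>0$ are absolute constants that may change between occurrences, and $\asymp$ denotes equality up to such constants. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ the Frobenius norm. Measurement matrices act on real vectors. A standard complex Gaussian has independent $\mathcal N(0,1)$ real and imaginary parts. We use the following published results.

**(T1) Convex concentration** [13]. A convex $\lambda$-Lipschitz function of independent signs deviates from its median by more than $s\lambda$ with probability at most $4e^{-s^2/16}$.

**(T2) Gaussian transport inequality, dual form** [14, 15]. For a bounded Borel function $u$ and a standard Gaussian vector $\xi$,
$$\log Ee^{u(\xi)}\le E\sup_v\,[u(\xi+v)-\|v\|^2/2].$$

**(T3) Gaussian Hölder inequality** [16]. Let $\xi_1,\dots,\xi_M$ be jointly Gaussian vectors, each standard, with joint covariance at most $pI$. Then $E\prod f_m(\xi_m)\le\prod(Ef_m(\xi_m)^p)^{1/p}$ for nonnegative Borel functions $f_m$.

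**(T4) Majorizing measure theorem** [17]. Every bounded $T\subset\mathbb R^N$ has subsets $T_i$, $i\ge0$, with $|T_i|\le2^{2^i}$ and $\sum_i2^{i/2}\operatorname{dist}(x,T_i)\le Cw(T)$ for all $x\in T$.

**(T5) Rudelson–Vershynin estimates** [18; 19, Sec. 12.5]. Let $H$ be the $n\times n$ orthogonal Walsh–Hadamard matrix and $D$ a diagonal matrix of independent signs. The expected maximum norm of an $s\times s$ principal submatrix of $HDH$ is at most $C\sqrt{s/n}\log^2n$. Also, if $F$ consists of $m\ge Cs\log^4n$ independent uniform rows of the unnormalized $n\times n$ DFT, then with probability at least $1-n^{-\log^3n}$ we have $\|Fu\|^2\le2m\|u\|^2$ for all $s$-sparse $u\in\mathbb C^n$.

**(T6) Uniform approximation** [20, Sec. 8.3]. For a class of sets of VC dimension $d$, a sample of size $Cd/\vartheta^2$ approximates all their probabilities within $\vartheta$, with probability at least $3/4$.

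## 3. SHARP QUANTIZED PHASE EMBEDDINGS

### 3.1 Gaussian and Fourier Measurements

The *Gaussian ensemble* has i.i.d. standard complex Gaussian entries.

To define the *Fourier ensemble*, fix $m_*\ge M$ and a power of two $n\ge4$ such that

$$n\ge\max\{N,\ Cm_*\ell^{20}\},\qquad\ell=\log n, \tag{2}$$

with $C$ sufficiently large. Let $b$ be the power of two in $[\ell^8,2\ell^8)$, and let $\Omega$ be a uniformly random set of $M$ multiples of $b$ in $\mathbb Z_n$. Pad signals with zeros to length $n$ and set

$$A=\tilde AW,\qquad\tilde A=F_\Omega\operatorname{diag}(g),\qquad W=HD_3HD_2HD_1. \tag{3}$$

Here $F_\Omega$ consists of the DFT rows indexed by $\Omega$, the vector $g$ is standard complex Gaussian, and the $D_i$ are random sign diagonals, all independent. The map $W$ is the three-round transform used in [21]. Computing $Ax$ takes $O(n\log n)$ operations. Given $W$ and $\Omega$, each row of $A$ is exactly standard complex Gaussian, although the rows are dependent.

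We also write the Gaussian ensemble as $\tilde AW$, with $n=N+M$, $\tilde A$ Gaussian and $W$ the zero-padding map.

Call a subspace of $\mathbb R^n$ with orthonormal basis $U$ *flat* if $\tilde AU$, viewed as a real Gaussian vector, has covariance at most $256I$. Let $\xi_m$ be its rows. For a flat subspace, (T3) with $f_m=e^{\varphi_m/256}$ and Markov's inequality give

$$Ee^{\varphi_m(\xi_m)}\le1\text{ for all }m\quad\Longrightarrow\quad P\Big\{\sum_m\varphi_m(\xi_m)>256t\Big\}\le e^{-t}. \tag{4}$$

For the Gaussian ensemble every subspace is flat.

For the Fourier ensemble, call the residue classes modulo $n/b$ *blocks*. Each has $b$ elements. Write $Y_\beta$ for the rows of a matrix $Y$ in block $\beta$, and put $\sigma=\sqrt{b/n}$. Then $\tilde AY=F'\Xi$, where $F'$ consists of $M$ distinct rows of the DFT of size $n/b$, and $\Xi$ has independent rows $\sum_{l\in\beta}g_lY_l$. Since $\|F'\|=1/\sigma$, the covariance of $\tilde AY$ is at most $\sigma^{-2}\max_\beta\|Y_\beta\|^2I$. Orthonormalizing the columns gives the following criterion:

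$$\max_\beta\|Y_\beta\|\le8\sigma\ \text{ and }\ Y^TY\succeq I/4\quad\Longrightarrow\quad\text{the column span of }Y\text{ is flat.} \tag{5}$$

Given $U\in\mathbb R^{N\times r}$ with orthonormal columns, call a block *heavy for $U$* if $\|(WU)_\beta\|>8\sigma$. Let $R(U)$ equal $WU$ on heavy blocks and zero elsewhere. In the Gaussian ensemble we declare no block heavy, so $R(U)=0$.

The next lemma controls the heavy part. Its first stage adapts the sign-randomization argument of Krahmer and Ward [22] and the spreading argument of [7].

**Lemma 3.1.** *For the Fourier ensemble there is an event $\mathcal G$ of probability at least $1-1/n$, on which $\|\tilde A\|\le2\sqrt n$, with the following property. Fix $U$ with $r\le4\ell$ orthonormal columns and an integer $1\le t\le50m_*\ell$. The probability that $\mathcal G$ holds and*

$$\|R(U)\|^2\le\frac t{m_*\ell^3},\qquad\|\tilde AR(U)\|^2\le t \tag{6}$$

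*do not both hold is at most $e^{-t}$.*

*Proof.* Put $K=HD_2H$. Let $\mathcal G$ be the event that

- (a) every $s\times s$ submatrix of $K$ has norm at most $C\ell^2\sqrt{s/n}$, for all $s$;
- (b) $\|F'u\|^2\le Cm_*\ell^5\|u\|^2$ for all $50m_*\ell$-sparse $u$;
- (c) $\|g_\beta\|^2\le4b$ for all blocks.

Each condition fails with probability at most $1/(3n)$. For (a), every $s\times s$ submatrix lies in a principal submatrix of size at most $2s$. The maximum norm of the latter is convex and $\sqrt{2s/n}$-Lipschitz in the signs, so (T5), (T1) and a union bound over $s$ apply. For (b), generate the rows of $F'$ as the first $M$ distinct terms of an i.i.d. sequence. They occur among the first $m=\lceil Cm_*\ell^5\rceil$ terms except with probability $n^M2^{-m}$, and (T5) applies to those terms. Condition (c) is a chi-square tail bound, and it implies $\|\tilde A\|\le2\sqrt n$.

Fix $(D_2,\Omega,g)$ in $\mathcal G$ and put $\alpha=C\ell^2\sqrt{t/n}$. Split a column $x$ of $U$ into groups $I_1,I_2,\dots$ of $t$ coordinates, in decreasing order of magnitude. For a $t$-sparse unit vector $u$, the group $I_1$ contributes at most $\alpha$ to $\langle u,KD_1x\rangle$. The remainder is a Rademacher sum whose variance is at most

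$$\sum_{i\ge2}\|x_{I_i}\|_\infty^2\|(K^Tu)_{I_i}\|^2\le\frac{\alpha^2}t\sum_{i\ge2}\|x_{I_{i-1}}\|^2\le\frac{\alpha^2}t .$$

Apply Hoeffding's inequality on a $1/2$-net for each support, using at most $(5n)^t$ points in total. Except with probability $e^{-t}/2$, any $t$ entries of any column of $KD_1U$ then have norm at most $C\alpha\sqrt\ell$. Separating the $t$ longest rows gives $KD_1U=Z'+Z$, where

$$\|Z'\|_F\le C\ell^3\sqrt{t/n},\qquad\|Z\|\le1,$$

and every row of $Z$ has norm at most $\lambda=C\ell^3/\sqrt n$.

The function $\Psi(Y)=\big(\sum_\beta(\|Y_\beta\|-4\sigma)_+^2\big)^{1/2}$ is convex and 1-Lipschitz in the Frobenius norm. Hence $\Psi(HD_3Z)$ is convex and $\lambda$-Lipschitz in the signs of $D_3$.

Its median is zero. Indeed, for a unit vector $v$, the variable $\|(HD_3Zv)_\beta\|$ is convex, $\lambda$-Lipschitz, and has second moment at most $\sigma^2$. By (T1) it exceeds $2\sigma$ with probability at most $4e^{-c\ell^2}$. A union bound over blocks and a $1/2$-net of $5^r$ vectors shows that, with probability greater than $1/2$, all block norms are at most $4\sigma$.

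Another application of (T1) gives, except with probability $e^{-t}/2$,

$$\Psi(WU)\le\Psi(HD_3Z)+\|Z'\|_F\le C\ell^3\sqrt{t/n}.$$

It follows that $\|R(U)\|^2\le4\Psi(WU)^2\le C\ell^6t/n$, and that there are at most $\Psi(WU)^2/(16\sigma^2)\le t$ heavy blocks. By (b) and (c),

$$\|\tilde AR(U)\|^2\le Cm_*\ell^5\cdot4b\cdot\|R(U)\|^2\le Cm_*\ell^{19}t/n.$$

Now (2) gives (6). ∎

In the remaining proofs, exceptional probabilities for the Fourier ensemble refer to intersections with $\mathcal G$. The probability $1/n$ is added once, in the theorems.

### 3.2 Embeddings of Finite Sets

We start with one measurement. Its phase is uniform and acts as a dither, so quantization introduces no bias. The same mechanism underlies Jacques's analysis of explicitly dithered projections [23]. Put $\bar\theta=\min(\theta,1-\theta)$ and

$$V_B(\theta)=\bar\theta^2\log(1/\bar\theta)+2^{-B}\bar\theta,\qquad V_B(0)=V_B(1)=0.$$

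**Lemma 3.2.** *Let $z,z'$ be the measurements of $x,x'$ by one standard complex Gaussian row, and let $\theta=d_\angle(x,x')$. For every $B$, the variable $\rho_B=\rho_B(z,z')$ has mean $\theta$ and variance $\asymp V_B(\theta)$. If $\theta\le1/2$, then also $E\rho_B^2\asymp V_B(\theta)$.*

*Proof.* Replacing $x'$ by $-x'$ replaces $\rho_B$ by $1-\rho_B$ almost surely, so assume $0<\theta\le1/2$. Put $\Delta=2^{1-B}$.

Given $z'/z$, the phase of $z$ is uniform. For finite $B$, the shorter arc between the two phases therefore contains $\lfloor\rho_\infty/\Delta\rfloor$ or $\lceil\rho_\infty/\Delta\rceil$ cell boundaries, with mean $\rho_\infty/\Delta$. This count is at most $2^{B-1}$, so it equals $\rho_B/\Delta$. Thus $E[\rho_B\mid\rho_\infty]=\rho_\infty$, and the mean is the same for all $B$. For $B=1$ it is the probability $\theta$ that a Gaussian hyperplane separates the signals.

The conditional variance is at most $\Delta\rho_\infty$, and $\rho_B^2\ge\Delta\rho_B$. Hence

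$$\max(E\rho_\infty^2,\ \Delta\theta)\le E\rho_B^2\le E\rho_\infty^2+\Delta\theta .$$

For $\theta\le1/4$, write $z'/z=\cos\pi\theta+\chi e^{i\phi}\sin\pi\theta$. Here $\chi e^{i\phi}$ is a ratio of independent complex Gaussians, so $\phi$ is uniform and independent of $\chi$, and $P\{\chi>s\}=1/(1+s^2)$. Always $\rho_\infty\le C\min(1,\theta\chi)$. When $|\sin\phi|\ge1/2$,

$$\pi\rho_\infty\ge\sin\pi\rho_\infty\ge\frac{\chi\sin\pi\theta}{2(1+\chi\sin\pi\theta)}.$$

Consequently $E\rho_\infty^2\asymp E\min(1,\theta^2\chi^2)=\theta^2\log(1+\theta^{-2})$. For $1/4\le\theta\le1/2$, both $E\rho_B^2$ and $V_B(\theta)$ are of constant order. This proves the second-moment claim.

For $\theta$ below a small constant, $\theta^2\le E\rho_B^2/2$, which gives the variance claim. For the remaining $\theta$, use $\operatorname{Var}\rho_B\ge\operatorname{Var}\rho_\infty$; the latter is positive and continuous in $\theta$. ∎

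Next we show that both ensembles satisfy Bernstein's inequality on a fixed plane.

**Lemma 3.3.** *Let $U$ have $r\le2$ orthonormal columns, let $f:\mathbb C^r\to[0,1]$ be Borel, and let $\zeta$ be standard complex Gaussian in $\mathbb C^r$. Suppose $Ef(\zeta)^2\le V$. For $t\ge1$, except with probability $3e^{-t}$,*

$$\Big|\frac1M\sum_mf((AU)_m)-Ef(\zeta)\Big|\le C\Big(\sqrt{\frac{Vt}M}+\frac tM\Big).$$

*Proof.* Assume $t\le M$, since otherwise the claim is trivial. Write $WU=Y+R$ with $R=R(U)$. Condition on $W$, $\Omega$ and the entries of $g$ in heavy blocks, and assume (6) with parameter $\lceil t\rceil$.

The span of $Y$ is flat by (5). Row $m$ of $AU$ has a Gaussian law $P_m$ with mean $(\tilde AR)_m$, whose real and imaginary parts each have covariance $I-R^TR$. Let $P$ be the law of $\zeta$, and put $d_m^2=\int(\sqrt{dP_m}-\sqrt{dP})^2$. This is at most the relative entropy, so

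$$d_m^2\le C\big(\|(\tilde AR)_m\|^2+\|R\|^2\big),\qquad\frac1M\sum_md_m^2\le\frac{Ct}M.$$

Let $\mu_m$ and $s_m$ be the first two moments of $f$ under $P_m$. By Cauchy–Schwarz,

$$|\mu_m-Ef(\zeta)|\le2d_m\sqrt V+d_m^2,\qquad s_m\le2V+2d_m^2 .$$

For $0<\lambda\le1$, the functions $\varphi_m=\pm\lambda(f-\mu_m)-\lambda^2s_m$ satisfy the hypothesis of (4), because $e^u\le1+u+u^2$ for $|u|\le1$. The average of $f((AU)_m)-\mu_m$ is therefore bounded in absolute value by $C\lambda(V+t/M)+256t/(\lambda M)$, except with probability $2e^{-t}$. Choose $\lambda=\min(1,\sqrt{t/(MV)})$. ∎

Apply Lemma 3.3 to the span of each pair of signals, with $f(\zeta)=\rho_B(\zeta U^Tx,\zeta U^Tx')$ and $t=\log(3L^2/\eta)$. If the angle exceeds $1/2$, first replace $x'$ by $-x'$. Lemma 3.2 and a union bound give the following result.

**Theorem 3.4.** *Let $\mathcal S$ consist of $L$ unit vectors, let $B\in\{1,2,\dots,\infty\}$, and let $0<\eta<1$. For the Gaussian ensemble, with probability at least $1-\eta$, all $x,x'\in\mathcal S$ satisfy*

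$$|d_E(q,q')-\theta|\le C\left(\sqrt{\frac{V_B(\theta)\log(2L/\eta)}M}+\frac{\log(2L/\eta)}M\right),\qquad\theta=d_\angle(x,x').$$

*The same holds with probability at least $1-\eta-1/n$ for the Fourier ensemble satisfying (2) with $m_*=M$.*

For fixed $B$ the error tends to zero as $M$ grows, so the floor $2^{-B+1}\pi$ in [1, Thm. 3.2] disappears. When $N\ge CM\log^{20}N$, the Fourier embedding takes $O(N\log N)$ operations.

### 3.3 Embeddings of Arbitrary Sets

The phase is singular at the origin, and the quantizer adds discontinuities. We handle both through the envelope

$$f^\kappa(y)=\sup_v\big[f(y+v)-\|v\|^2/(2\kappa)\big],\qquad\kappa>0 .$$

For bounded $f$ it is bounded and continuous. It satisfies $(f^\kappa)^{\kappa'}=f^{\kappa+\kappa'}$.

The next proposition compares empirical averages with the Gaussian mean of this envelope. Related Wasserstein bounds for Gaussian projections appear in [24, 25]. The proof combines generic chaining with a backward recursion reminiscent of Guerra's bound for spin glasses [26].

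**Proposition 3.5.** *Use either ensemble, with $m_*=N+M$ in the Fourier case. Let $1\le h\le M$, $\max(e^{-h},M^{-2})\le\tau\le1$, and $k_j=2^jh$. Suppose there are sets $\mathcal S_j\subset\mathcal S$ with $|\mathcal S_j|\le e^{k_j}$ and*

$$\sum_{j\ge0}\sqrt{k_j}\operatorname{dist}(x,\mathcal S_j)\le\sqrt{\tau M}\qquad(x\in\mathcal S). \tag{7}$$

*Fix a Borel function $f:\mathbb C^2\to[-1,1]$ and $\kappa>0$. Except with probability $Ce^{-h}$, all $x,x'\in\mathcal S$ satisfy*

$$\frac1M\sum_mf\big((Ax)_m,(Ax')_m\big)\le Ef^{C\kappa}(z,z')+C\frac\tau\kappa+C\sqrt{\frac hM},$$

*where $(z,z')$ is as in Lemma 3.2.*

*Proof.* We may assume $\|\tilde A\|\le C\sqrt n$. In the Gaussian case this fails with probability at most $e^{-n}\le e^{-h}$.

*Step 1: an orthogonal chain.* Let $J$ be the first index with $k_J\ge3N\log n$, and replace $\mathcal S_J$ by an $n^{-2}$-net of $\mathcal S$. The volume bound allows its size to be at most $e^{k_J}$.

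For $X=(x,x')\in\mathbb R^{N\times2}$, list the points of $\mathcal S_0,\dots,\mathcal S_J$ nearest to $x$ and $x'$, level by level. Gram–Schmidt applied to this list gives matrices $U_0,\dots,U_J$, each with at most two columns. As $X$ varies, $(U_0,\dots,U_j)$ takes at most $e^{4k_j}$ values.

Put $c_j=U_j^TX$. For $j\ge1$ we have $\|c_j\|_F\le\operatorname{dist}(x,\mathcal S_{j-1})+\operatorname{dist}(x',\mathcal S_{j-1})$. Hence

$$\sum_{j\ge1}\sqrt{k_j}\|c_j\|_F\le3\sqrt{\tau M},\qquad\Big\|X-\sum_jU_jc_j\Big\|_F\le2n^{-2}. \tag{8}$$

*Step 2: removing heavy blocks.* This step changes nothing in the Gaussian case. In the Fourier case, $k_J\le6m_*\ell$ and $2(J+1)\le4\ell$. We may therefore apply Lemma 3.1 to every possible $(U_0,\dots,U_j)$ with $t=\lceil6k_j\rceil$. The total failure probability is at most $Ce^{-h}$.

Let $R_j$ be the part of $WU_j$ on blocks heavy for $(U_0,\dots,U_j)$, and put $Y_j=WU_j-R_j$. Then

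$$\|R_j\|^2\le7k_j/M,\qquad\|\tilde AR_j\|^2\le7k_j,\qquad\sum_j\|R_j\|^2\le1/4. \tag{9}$$

The set of heavy blocks increases with $j$. In each block, $(Y_0,\dots,Y_j)$ thus retains only the levels before that block becomes heavy, so its block norms are at most $8\sigma$. By (9), its singular values lie in $[1/2,3/2]$. Its span is flat by (5).

Orthonormalize $Y_0,\dots,Y_J$ in order to obtain $\tilde U_0,\dots,\tilde U_J$, and define $\tilde c_j$ by

$$\sum_{i\ge1}Y_ic_i=\sum_{j\ge0}\tilde U_j\tilde c_j .$$

All entries of the $\tilde c_j$ are bounded by 3. For $j\ge1$, we have $\|\tilde c_j\|_F\le\sum_{i\ge j}\|c_i\|_F$.

Every $Y_i$ vanishes on the blocks heavy for $U_0$. Therefore $\tilde U_j$ is orthogonal to $WU_0$ for $j\ge1$, and $Y_0^TY_i=-(WU_0)^TR_i$ for $i\ge1$. By (8) and (9),

$$\sum_{j\ge1}\sqrt{k_j}\|\tilde c_j\|_F\le a\sqrt{\tau M},\qquad\|\tilde c_0\|_F\le2\sum_{i\ge1}\|R_i\|\|c_i\|_F\le C\sqrt\tau, \tag{10}$$

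where $a$ is an absolute constant.

*Step 3: rounding.* Obtain $\hat c_0$ from $c_0$, and $\hat c_j$ from $\tilde c_j$ for $j\ge1$, by rounding entries toward zero to multiples of $4^{-j}\tau$. Put

$$\hat X_j=WU_0\hat c_0+\sum_{1\le i\le j}\tilde U_i\hat c_i .$$

Applying (4) to $\|\xi\|^2/4-\log4$ shows that $\|\tilde A\tilde U_j\|^2\le C(M+k_j)$ for all levels and all chains, except with probability $Ce^{-h}$. Together with (9), this also gives $\|AU_0\|\le C\sqrt M$.

The difference $WX-\hat X_J$ is the sum of the rounding errors, $\tilde U_0\tilde c_0$, $\sum_{j\ge1}R_jc_j$, and the image under $W$ of the residual in (8). The preceding estimates give

$$\|WX-\hat X_J\|_F^2\le C\tau,\qquad\|AX-\tilde A\hat X_J\|_F^2\le C\tau M. \tag{11}$$

Choose a symmetric $2\times2$ matrix $\Gamma_0$ with entries in $\tau\mathbb Z$ such that the matrices

$$\Gamma_j=\Gamma_0-\sum_{1\le i\le j}\hat c_i^T\hat c_i$$

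satisfy $0\preceq\Gamma_J\preceq2\tau I$. Since $\log(1/\tau)\le h$, the *level-$j$ data* $(U_0,\dots,U_j,\hat c_0,\dots,\hat c_j,\Gamma_0)$ take at most

$$e^{4k_j}(C/\tau)^3\prod_{i\le j}(C4^i/\tau)^4\le e^{Ck_j} \tag{12}$$

values. The collection of possible data does not depend on $\tilde A$.

*Step 4: the recursion.* Define

$$a_j=\|\hat c_j\|_F\sqrt{\frac{k_j}{\tau M}}\quad(j\ge1),\qquad\kappa_j=\kappa\Big(1+a-\sum_{1\le i\le j}a_i\Big)\ge\kappa,$$

$$G_j(y)=Ef^{\kappa_j}\big(y+\zeta\Gamma_j^{1/2}\big),$$

where $\zeta\in\mathbb C^2$ is a standard Gaussian row vector. The function $G_j$ depends only on the level-$j$ data. Let $y_{j,m}$ be row $m$ of $\tilde A\hat X_j$.

Fix $j\ge1$. If $\hat c_j=0$, then $G_j(y_{j,m})=G_{j-1}(y_{j-1,m})$. Otherwise put $\lambda_j=\|\hat c_j\|_F^2/(\kappa a_j)$. For a standard Gaussian row $\xi$, (T2) gives

$$\lambda_j\log Ee^{G_j(y+\xi\hat c_j)/\lambda_j}\le E\sup_u\Big[G_j(y+\xi\hat c_j+u)-\frac{\|u\|^2}{2\kappa a_j}\Big]\le G_{j-1}(y). \tag{13}$$

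The first inequality uses $\|v\hat c_j\|\le\|v\|\|\hat c_j\|_F$. For the second, move the supremum inside the expectation defining $G_j$, and use $\kappa_j+\kappa a_j=\kappa_{j-1}$ and $\Gamma_j+\hat c_j^T\hat c_j=\Gamma_{j-1}$.

For fixed data, condition on $W$, $\Omega$ and the entries of $g$ in the blocks heavy for $U_0$. Then $y_{j-1,m}$ is an affine function of row $m$ of $\tilde A(\tilde U_0,\dots,\tilde U_{j-1})$. Moreover $y_{j,m}=y_{j-1,m}+\xi_m\hat c_j$, where $\xi_m=(\tilde A\tilde U_j)_m$ is standard Gaussian and independent of $y_{j-1,m}$. By (13), the functions

$$\varphi_m=\big[G_j(y_{j,m})-G_{j-1}(y_{j-1,m})\big]/\lambda_j$$

satisfy the hypothesis of (4) on a flat subspace. A union bound using (12) shows that, except with probability $Ce^{-h}$, all levels and all data satisfy

$$\frac1M\sum_m\big[G_j(y_{j,m})-G_{j-1}(y_{j-1,m})\big]\le\frac{C\lambda_jk_j}M=Ca_j\frac\tau\kappa. \tag{14}$$

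At level zero, apply Lemma 3.3 to $(1+G_0(\,\cdot\,\hat c_0))/2$ with $t=Ch$. Take a union bound over all $U_0$ and all bounded grid values of $\hat c_0$ and $\Gamma_0\succeq0$. Except with probability $Ce^{-h}$,

$$\frac1M\sum_mG_0(y_{0,m})\le EG_0(\xi\hat c_0)+C\sqrt{h/M}. \tag{15}$$

*Step 5: the endpoints.* The definition of the envelope gives

$$f((AX)_m)\le G_J(y_{J,m})+\frac{\|(AX)_m-y_{J,m}\|^2+2\operatorname{tr}\Gamma_J}{2\kappa}.$$

By (11), the last term averages to at most $C\tau/\kappa$.

At the other end, $EG_0(\xi\hat c_0)$ is the mean of $f^{\kappa_0}$ under the Gaussian law with covariance parameter $\hat c_0^T\hat c_0+\Gamma_0=\hat X_J^T\hat X_J+\Gamma_J$. By (11), this law can be realized as $(z,z')+e$ with $E\|e\|^2\le C\tau$. Since $f^{\kappa_0}(y+e)\le f^{2\kappa_0}(y)+\|e\|^2/(2\kappa_0)$,

$$EG_0(\xi\hat c_0)\le Ef^{2(1+a)\kappa}(z,z')+C\tau/\kappa .$$

Summing (14) over $j$, using $\sum a_j\le a$, and adding (15) completes the proof. ∎

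It remains to estimate the envelope of the phase distance. The two terms below come from the origin and from the cell boundaries, respectively.

**Lemma 3.6.** *For $f=\pm\rho_B$, $0<\kappa\le1$, and $(z,z')$ as in Lemma 3.2,*

$$Ef^\kappa(z,z')\le Ef(z,z')+C\big(\kappa\log(e/\kappa)+\sqrt{2^{-B}\kappa}\big).$$

*Proof.* By the triangle inequality, $f^\kappa(z,z')\le f(z,z')+\psi(z)+\psi(z')$, where

$$\psi(z)=\sup_v\big[\rho_B(z,z+v)-|v|^2/(2\kappa)\big].$$

A displacement $v$ that changes the phase by $\pi u$, with $0\le u\le1$, has $|v|\ge u|z|$. Put $\Delta=2^{1-B}$, and let $\pi s$ be the angular distance from $z$ to the nearest cell boundary. Then $s$ is uniform on $[0,\Delta/2]$ and independent of $|z|$, and $\rho_B(z,z+v)\le u+\Delta\mathbf 1_{u\ge s}$. Assigning half of the quadratic penalty to each term gives

$$\psi(z)\le\min(1,\kappa/|z|^2)+\Delta\,\mathbf 1\{s\le2\sqrt{\kappa\Delta}/|z|\}.$$

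Since $|z|^2$ is exponential, the first term has mean at most $C\kappa\log(e/\kappa)$. The second has mean at most $4\sqrt{\kappa\Delta}\,E|z|^{-1}\le C\sqrt{\kappa\Delta}$, and is absent when $B=\infty$. ∎

Now suppose $\mathcal S$ is a union of $L$ sets of width at most $w$, and that

$$M\ge C\Big(\epsilon^{-2}\log\frac L{\epsilon\eta}+w^2\Phi_B(\epsilon)\Big), \tag{16}$$

with $0<\epsilon,\eta\le1/2$. For a small absolute constant $c$, chosen before $C$, set

$$h=c^2\epsilon^2M,\qquad\tau=\frac{c^3}{\Phi_B(\epsilon)},\qquad\kappa=\frac{c^2}{\epsilon\Phi_B(\epsilon)} .$$

Since $\Phi_B(\epsilon)\le2\epsilon^{-3}$, condition (16) ensures the numerical hypotheses of Proposition 3.5. It also ensures that $h\ge\max(2,2\log L)$ and that the exceptional probability there is at most $\eta/2$.

Apply (T4) to each piece. Let $\mathcal S_j$ be the union of the resulting sets $T_i$, for the largest $i$ with $2^i\le k_j/2$. Then $|\mathcal S_j|\le e^{k_j}$, and the sum in (7) is at most $Cw\le\sqrt{\tau M}$.

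Apply Proposition 3.5 to $\rho_B$ and to $-\rho_B$. By Lemmas 3.2 and 3.6, the uniform embedding error is at most

$$C\Big(\kappa\log(e/\kappa)+\sqrt{2^{-B}\kappa}+\tau/\kappa+\sqrt{h/M}\Big).$$

The last three terms in parentheses are each at most $c\epsilon$. Because $\kappa\le c^2\epsilon/\log(1/\epsilon)$, the first is at most $Cc^2\log(1/c)\,\epsilon$. Taking $c$ small enough proves our main upper bound.

**Theorem 3.7.** *Let $\mathcal S$ be a set of unit vectors that is a union of $L$ sets of Gaussian width at most $w$. Let $B\in\{1,2,\dots,\infty\}$ and $0<\epsilon,\eta\le1/2$, and suppose*

$$M\ge C\left[\frac1{\epsilon^2}\log\frac L{\epsilon\eta}+w^2\left(\frac{\log(1/\epsilon)}{\epsilon^2}+\frac{2^{-B}}{\epsilon^3}\right)\right].$$

*Then the Gaussian ensemble gives an $\epsilon$-embedding of $\mathcal S$ with probability at least $1-\eta$. The Fourier ensemble satisfying (2) with $m_*=N+M$ does so with probability at least $1-\eta-1/n$.*

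Taking $L=1$ gives a bound in terms of the width alone. Covering $\mathcal S$ by balls of any radius gives a bound in terms of covering numbers and local widths, as in [4, 5]. With the smallest admissible $n$, the Fourier embedding takes $O((N+M)\log^{21}(N+M))$ operations and needs no additional logarithmic factor in $M$.

## 4. OPTIMALITY AND BIT ALLOCATION

### 4.1 A Lower Bound for Every Matrix

We now show that the term $w^2\Phi_B(\epsilon)$ cannot be improved. As in [5, 6], the obstruction is a small ball of high dimension. We place such balls around enough centers that no matrix can avoid the obstruction, even if it is designed for the set.

**The set.** Let $\epsilon$ be smaller than a suitable absolute constant, let $\omega^2\ge\log(1/\epsilon)$, and put $N=\lceil(6\omega/\epsilon)^2\rceil$.

Consider the subsets of $\mathbb R^N$ on which the projection to some plane lies in an open annulus, or in an open annular sector of angle at most 1, centered at the origin. Each is defined by at most four inequalities of degree at most two, so this class has VC dimension $O(N^2)$.

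By (T6), there is a sample $\mathcal X$ of at most $CN^2\epsilon^{-8}$ points whose frequencies on all these sets are within $\epsilon^4$ of their standard Gaussian measures. We may also require $\|x\|\ge\sqrt N/2$ for all $x\in\mathcal X$, since each sample point violates this with probability at most $e^{-cN}$. Define

$$\mathcal S=\Big\{\pm\frac{x+v}{\|x+v\|}:\ x\in\mathcal X,\ \|v\|\le3\omega\Big\}.$$

Here $\|v\|\le\epsilon\|x\|$, so the normalized angle between $x$ and $x+v$ is at most $\epsilon/2$. Consequently

$$w(\mathcal S)\le\sqrt{2\log(2|\mathcal X|)}+2\epsilon\sqrt N\le C\omega .$$

**Boundaries of one row.** Suppose $B$ is finite and $A$ has error less than $3\epsilon/2$ on every pair in $\mathcal S$. Antipodal pairs force at least half of its rows to be nonzero.

Put $P=2^{B-1}$. For each nonzero row $A_m$, choose a plane $\Pi_m$ containing its real and imaginary parts. There are nonzero vectors $\nu_{m1},\dots,\nu_{mP}\in\Pi_m$ such that

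$$\rho_B(A_mx,A_mx')\ge\frac1P\,\#\{p:\langle\nu_{mp},x\rangle\langle\nu_{mp},x'\rangle<0\}. \tag{17}$$

If the real and imaginary parts are linearly independent, take $\nu_{mp}=\operatorname{Im}(e^{-i\pi p/P}A_m)$, corresponding to the $P$ boundary lines of the quantizer. Otherwise $A_m=e^{i\phi}u$ with $u$ real, and we take every $\nu_{mp}=u$. We say that boundary $p$ is *crossed* when the product in (17) is negative.

**Perturbing one row.** Set $s=1280\epsilon$, and let $\Lambda$ be either $1$ or $\Lambda_*=\lfloor\log_4(1/s)\rfloor$. For $0\le j<\Lambda$, the annulus in $\Pi_m$ with radii $2^{-j-1}$ and $2^{-j}$ has Gaussian measure between $4^{-j}/5$ and $4^{-j}$.

If the projection of $x$ lies in this annulus, rotate it counterclockwise by $t_j=s4^j/\Lambda\le1$. Let $v_m(x)\in\Pi_m$ be the resulting displacement if it crosses at least one boundary. In all other cases, and for zero rows, set $v_m(x)=0$. Let $G_m(x)$ be the fraction of the $P$ boundaries crossed. Note that $\|v_m(x)\|\le2^{-j}t_j\le1$ on annulus $j$.

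A given boundary is crossed on two sectors of angle $t_j$ in each annulus. Their total Gaussian measure lies between $s/(5\pi)$ and $s/\pi$. Writing a bar for averages over $\mathcal X$, every nonzero row therefore satisfies

$$s/20\le\overline{G_m}\le s .$$

For $\Lambda=1$ we have $\|v_m\|^2\le s^2PG_m$, so $\overline{\|v_m\|^2}\le Ps^3$. For $\Lambda=\Lambda_*$,

$$\overline{\|v_m\|^2}\le\sum_{j<\Lambda_*}(4^{-j}+\epsilon^4)4^{-j}t_j^2\le2s^2/\Lambda_* .$$

Choose the value of $\Lambda$ that gives the smaller bound. Then

$$\overline{\|v_m\|^2}\le\tau:=\min(Ps^3,\ 2s^2/\Lambda_*)\le C/\Phi_B(\epsilon).$$

**Combining the rows.** Suppose $M\tau\le\omega^2$. Put $G(x)=\sum_mG_m(x)$ and $K(x)=\sum_m\|v_m(x)\|^2$. Since $\overline G\ge Ms/40$ and $\overline K\le\omega^2$, some $x\in\mathcal X$ satisfies

$$\mu G(x)\ge Ms/80,\qquad\text{where }\mu=(1+K(x)/\omega^2)^{-1}.$$

Let $e_1,\dots,e_M$ be independent, equal to each of $\pm1$ with probability $\mu/2$ and to $0$ otherwise. Set $v=\sum_me_mv_m(x)$.

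Fix a boundary of row $m$ crossed by $v_m(x)$, and condition on $e_m=1$. The other terms of $v$ have a symmetric sum, so $v$ crosses this boundary with probability at least $1/2$. Also,

$$E[\|v\|^2\mid e_m=1]\le1+\mu K(x)\le2\omega^2,$$

so $\|v\|>3\omega$ with conditional probability at most $2/9$. Unconditionally, the boundary is crossed and $\|v\|\le3\omega$ with probability at least $\mu/8$.

Summing over boundaries and using (17), we find $v$ with $\|v\|\le3\omega$ for which the codes of $x$ and $x+v$ satisfy

$$d_E(q,q')\ge\frac{\mu G(x)}{8M}\ge\frac s{640}=2\epsilon .$$

Their normalized angle is at most $\epsilon/2$, a contradiction. Hence $M>\omega^2/\tau\ge c\omega^2\Phi_B(\epsilon)$.

For $B=\infty$, quantizing finely enough turns an $\epsilon$-embedding into one with error less than $3\epsilon/2$, so the same conclusion holds. Taking $\omega$ to be a small constant multiple of $w$ proves the following theorem.

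**Theorem 4.1.** *There are absolute constants $\epsilon_0,c,C>0$ such that, whenever $0<\epsilon\le\epsilon_0$ and $w^2\ge C\log(1/\epsilon)$, there is a set $\mathcal S$ of unit vectors in dimension $N=O(w^2/\epsilon^2)$ with $w(\mathcal S)\le w$ and the following property. For every $B\in\{1,2,\dots,\infty\}$, every matrix $A\in\mathbb C^{M\times N}$ giving a $B$-bit $\epsilon$-embedding of $\mathcal S$ has*

$$M\ge c\,w^2\left(\frac{\log(1/\epsilon)}{\epsilon^2}+\frac{2^{-B}}{\epsilon^3}\right).$$

In this range, Theorem 3.7 with $L=1$ and fixed $\eta$ matches the lower bound up to a constant factor, simultaneously in $w$, $\epsilon$ and $B$.

### 4.2 Bits Versus Measurements

For $0<s\le1/2$, put

$$B_*(s)=\Big\lceil\log_2\frac1{s\log(1/s)}\Big\rceil .$$

Then

$$\min_{B\ge1}B\Phi_B(s)\asymp s^{-2}\log^2(1/s), \tag{18}$$

and $B_*(s)$ attains this order. The upper bound follows by substitution. For the lower bound, use the first term of $\Phi_B$ when $B\ge\frac12\log_2(1/s)$. For smaller $B$, the second term is at least $s^{-5/2}$.

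In the range of Theorem 4.1, the worst-case rate $MB$ is of order $w^2B\Phi_B(\epsilon)$. Its minimum is therefore of order $w^2\epsilon^{-2}\log^2(1/\epsilon)$ and is attained, up to constants, at $B_*(\epsilon)$. Any fixed bit depth requires order $w^2\epsilon^{-3}$ bits as $\epsilon\to0$.

The same calculation applies to a single pair, because $V_B(\theta)=\bar\theta^4\Phi_B(\bar\theta)$. For Gaussian measurements at total rate $R=MB$, Lemma 3.2 shows that the mean squared error is of order $BV_B(\theta)/R$. When $0<\theta<1$ and $R\ge B_*(\bar\theta)$, its minimum is of order

$$\frac{\bar\theta^2\log^2(1/\bar\theta)}R,$$

attained up to constants at $B_*(\bar\theta)$. One-bit measurements give order $\bar\theta/R$. This agrees with the experiments in [1], which favor coarse quantization over the full range of angles and finer quantization for similar signals.

## 5. DISCUSSION

Phase quantization causes no bias. On finite sets it adds variance, and on sets of large complexity it allows small changes in a signal to cross many cell boundaries. The second effect accounts for the term $2^{-B}\epsilon^{-3}$. Measurements near the origin account for the term $\epsilon^{-2}\log(1/\epsilon)$, which remains without quantization.

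The optimality statements concern the phase embedding with the distance $d_E$. Theorem 4.1 is a worst-case statement over sets of a given width, and structured sets or other decoders may need fewer bits. We do not claim the angle-independent multiplicative bound conjectured in [1]. In fact, Lemma 3.2 shows that for Gaussian measurements the relative mean squared error of $d_E$ is at least $c\log(1/\theta)/M$ for small $\theta$.

The Fourier results confirm the other conjecture of [1] for the preconditioned transform (3). Some preconditioning is necessary: two cosines at distinct DFT frequencies are orthogonal, yet both of their transforms vanish outside four frequencies. We have not optimized the exponent 20 in (2), and reducing the padding to a practical size remains open.
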